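\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sg}{\mathsf{g}}
\begin{document}

\begin{center}
{\Large\textbf{The Lifetime of Euler-Discretized\\ Underdamped Langevin Dynamics}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ruzayqat, Chada and Jasra build unbiased estimators from Euler discretizations of underdamped Langevin dynamics, with an artificial noise added to the position. Two of their three test problems have quartic potentials. For such potentials the chains diverge at every step-size, and we ask how long this takes. For every potential with a convex, positive quartic leading part, we find the exact exponential order of the escape time and of the probability of divergence. The exponent is explicit and does not depend on the dimension. At step-size $\Delta$ it is proportional to $\Delta^{-2}$, unless the intensity of the position noise exceeds $\Delta^{1/2}$ in order. For the double-well target in growing dimension $d$, with friction $\kappa$ and unit temperature, we prove a sharp transition at $\Delta\sqrt d=10\kappa/27$. Below it the chain survives for a time exponential in $d$. Above it the chain diverges within time $\mathcal O(\log d)$, even when started from the target.

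\medskip\noindent\textbf{Key words}: Underdamped Langevin dynamics, unbiased estimation, Euler scheme, metastability, large deviations, averaging

\noindent\textbf{AMS subject classifications}: 60J22, 60F10, 65C05, 65C30, 82C31
\end{abstract}

\section{Introduction}

We study the Euler discretization of underdamped Langevin dynamics on $\R^{2d}$ for potentials that grow like a quartic polynomial. Our aim is to determine how long the resulting Markov chain can be run before it diverges. Such potentials are common in statistical physics, and explicit schemes are applied to them because each step is cheap.

The question comes from the unbiased estimator of Ruzayqat, Chada and Jasra \cite{rcj}. It draws a random discretization level $l$ and runs coupled Euler chains of step-size $2^{-l}$ until they meet, following \cite{glynn,jacob}. To make meeting possible, a noise of intensity $\sigma_l$ is added to the position, where $\sigma_l$ may decrease to zero at any rate. The analysis assumes that the chains are ergodic, which is proved in \cite{durmus} for a class of Lipschitz drifts. The later estimator of \cite{ububu} is also analysed for Lipschitz drifts. However, the double-well and Ginzburg--Landau experiments of \cite{rcj} have cubic drifts. They succeed, although the authors report that their algorithm may collapse when the diffusion coefficient, and with it the friction, is small. One would like to know how safe such computations are, whether the choice of $\sigma_l$ matters, and where collapse sets in.

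The instability of explicit schemes with superlinear drift is well known. Transience of the overdamped Euler chain is shown in \cite{rt}, and loss of ergodicity motivates the implicit Langevin schemes of \cite{msh,talay}. Divergence of moments and of multilevel estimators is proved in \cite{hjk1,hjk2}, by exhibiting rare events on which the iterates grow doubly exponentially. Milstein and Tretyakov \cite{mt1,mt2} justify discarding exploding trajectories, and recent work designs stable explicit Langevin schemes \cite{dai,jin}. To our knowledge, none of this literature identifies the order of the lifetime of the underdamped Euler chain, its constant, or its dependence on the dimension.

\subsection{Contributions}
Doubly exponential growth needs an energy of order $\Delta^{-4}$. We show that the chain is lost much earlier, at an energy of order $\Delta^{-2}$. There the scheme still resolves every oscillation, but the energy it injects exceeds what friction removes. We compute the height of this barrier exactly, although the underlying Hamiltonian flow may be chaotic. This is possible because of a sharp inequality: for every convex quartic form, no orbit is heated faster than the oscillation along the steepest line. We then let the dimension grow and locate the collapse of the double-well chain. It occurs strictly before the point predicted by energy balance, because the equilibrium of the chain first loses stability to radial oscillations.

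The general tools are classical. We use averaging and perturbed test functions \cite{fw,fk,svm}, the energy drift of non-symplectic integrators \cite{hlw}, and the method of adding a coboundary from ergodic optimization \cite{jenkinson}. We also use an inequality of El Khadir \cite{khadir} for convex forms.

\subsection{Outline}
Section \ref{sec:approach} defines the chain and explains the mechanism. Section \ref{sec:theory} states the results, and Section \ref{sec:examples} applies them to the models of \cite{rcj}. Section \ref{sec:conc} lists open questions. All proofs are in the appendices.

\section{Approach}\label{sec:approach}

We fix notation, define the lifetime, and then describe informally where its exponent comes from.

\subsection{Notations}
The Euclidean norm is $|\cdot|$. The step-size is $\Delta=\Delta_l=2^{-l}$, and $\delta=\Delta^{1/2}$. Limits are taken as $l\to\infty$. The positive constants $c,C$ may change between appearances and, except in Appendix \ref{app:A}, do not depend on $l$. We set
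\begin{equation}\label{eq:cstar}
c_*=\frac{\int_0^1t^{5/2}(1-t^2)^{-1/2}dt}{\int_0^1t^{3/2}(1-t^2)^{-1/2}dt}
=\frac{36}{5}\,\frac{\Gamma(3/4)^2}{\Gamma(1/4)^2}=0.8225\ldots
\end{equation}

\subsection{Framework}
Fix $\kappa,\sigma>0$. When $b=-\nabla U$, the diffusion
$$
dX_t=V_tdt,\qquad dV_t=(b(X_t)-\kappa V_t)dt+\sigma dW_t
$$
has invariant density $\pi(x,v)\propto\exp\{-\kappa(2U(x)+|v|^2)/\sigma^2\}$. The level $l$ chain of \cite{rcj}, indexed here by the number of steps, is
\begin{equation}\label{eq:chain}
\begin{aligned}
X_{k+1}&=X_k+\Delta V_k+\sigma_l\Delta^{1/2}\xi_k,\\
V_{k+1}&=V_k+\Delta\,(b(X_k)-\kappa V_k)+\sigma\Delta^{1/2}\eta_k.
\end{aligned}
\end{equation}
The $N_k=(\xi_k,\eta_k)$ are independent standard Gaussian vectors in $\R^{2d}$, and $\sigma_l\geq0$ is any sequence tending to zero. The choice $\sigma_l=0$ gives the usual Euler scheme.

Let $K_l$ be the kernel of $\Delta^{-1}$ steps. The estimator of \cite{rcj} couples two $K_l$-chains $(U_n)$ and $(\tilde U_n)$, where $U_0$ has the law of $\tilde U_1$. It cannot stop before the meeting time $\tau_l$, from which point the two chains agree.

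We consider drifts with leading part $-\nabla Q$, where $Q$ is a quartic form. Put
$$
H(x,v)=\tfrac12|v|^2+Q(x),\qquad Q_*=4\max_{|x|=1}Q(x),\qquad e_c=\frac{\kappa^2}{4c_*^2Q_*}.
$$
The \emph{escape time} and the \emph{divergence time} are
\begin{align*}
T_l&=\inf\{n:H(X_n,V_n)\geq e_c\Delta^{-2}\},\\
S_l&=\inf\{n:H(X_{n+k},V_{n+k})\geq e_c\Delta^{-2}(1+\Delta)^k\text{ for all }k\geq0\}.
\end{align*}
Thus $T_l\leq S_l$, and from step $S_l$ onwards the energy grows at least exponentially.

\subsection{The Barrier}
This subsection is motivation only. At high energy $E$, the chain makes many Hamiltonian oscillations in one unit of time. Write $\langle\cdot\rangle$ for an average over them and $y=\Delta\langle|\nabla Q|^2\rangle/\langle|v|^2\rangle$. The energy then has drift $(y-\kappa)\langle|v|^2\rangle$ and variance rate $(\sigma^2+\sigma_l^2y/\Delta)\langle|v|^2\rangle$. Lemma \ref{lem:opt} shows that the largest possible value of $y$ is $2c_*\Delta(Q_*E)^{1/2}$, which equals $\kappa$ at $E=e_c\Delta^{-2}$. A one-dimensional diffusion with these coefficients faces the barrier $\int2(\kappa-y)(\sigma^2+\sigma_l^2y/\Delta)^{-1}dE$, that is,
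\begin{equation}\label{eq:barrier}
\cB_l=\frac{1}{c_*^2Q_*\Delta_l}\int_0^\kappa\frac{y(\kappa-y)}{\sigma^2\Delta_l+\sigma_l^2y}\,dy.
\end{equation}

\section{Theoretical Properties}\label{sec:theory}

We state three results. The first concerns a fixed level, the second a fixed dimension, and the third a dimension that grows with the level.

\subsection{Assumptions}
\begin{itemize}
\item[(\textbf{A1})] The dimension is fixed and $b=-\nabla Q+b_0$. Here $Q$ is a convex homogeneous polynomial of degree four with $Q(x)>0$ for $x\neq0$, and $b_0$ is measurable with $|b_0(x)|\leq C(1+|x|)$.
\item[(\textbf{A2})] The coordinates split into blocks $x^{(j)}$ such that $Q(x)=\frac14Q_*\sum_j|x^{(j)}|^4$.
\item[(\textbf{A3})] We have $b=-\nabla U$ with $U(x)=\frac14|x|^4-\frac12|x|^2$, and $(X_0,V_0)\sim\pi$. The dimension $d=d_l$ satisfies $\sigma^2d_l\Delta_l^2\to D\in(0,\infty)$, and $\sigma_l^2/\Delta_l\to0$.
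\end{itemize}

\subsection{Discussion of Assumptions}
In (A1) only the leading part is convex. The potential may have many wells, and $b_0$ need not be a gradient. Nothing is assumed about integrability or ergodicity of the Hamiltonian flow. Assumption (A2) holds for both quartic models of \cite{rcj} and is used only in part 3 of Proposition \ref{prop:life}. Assumption (A3) is the regime in which the equilibrium energy, of order $d$, is comparable with $e_c\Delta^{-2}$. There $Q(x)=|x|^4/4$.

\subsection{Main Results and Implications}

\begin{prop}\label{prop:div}
Assume (A1) and fix $l$. From every initial law, almost surely,
$$
0<\liminf_{k\to\infty}3^{-k/2}\log|(X_k,V_k)|\leq\limsup_{k\to\infty}3^{-k/2}\log|(X_k,V_k)|<\infty.
$$
In particular $K_l$ has no invariant probability measure. Moreover $\PP(\tau_l=\infty)>0$ for every initial law and every coupling of the two chains.
\end{prop}

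Hence, for these targets, the estimator of \cite{rcj} has infinite expected cost under every distribution of the level. This does not contradict its analysis, whose hypotheses of ergodicity and almost sure meeting fail here. The growth argument behind Proposition \ref{prop:div} is of the kind used in \cite{msh,hjk1}. Our main results are the next two.

\begin{prop}\label{prop:life}
Assume (A1), and let $(X_0,V_0)$ lie in a bounded set that does not depend on $l$.
\begin{enumerate}
\item $\cB_l^{-1}\log T_l\to1$ in probability.
\item If $n_l\Delta_l\to\infty$ and $\log n_l=o(\cB_l)$, then $\cB_l^{-1}\log\PP(S_l\leq n_l)\to-1$.
\item If (A2) also holds, then $\cB_l^{-1}\log S_l\to1$ in probability.
\end{enumerate}
\end{prop}

The drift enters \eqref{eq:barrier} only through the number $Q_*$. The position noise produces two regimes:
\begin{equation}\label{eq:regimes}
\cB_l\sim\frac{\kappa^3}{6c_*^2Q_*\sigma^2\Delta_l^2}\quad\text{if }\frac{\sigma_l^2}{\Delta_l}\to0,
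\qquad
\cB_l\sim\frac{\kappa^2}{2c_*^2Q_*\sigma_l^2\Delta_l}\quad\text{if }\frac{\sigma_l^2}{\Delta_l}\to\infty.
\end{equation}
It leaves the exponent asymptotically unchanged if and only if $\sigma_l^2=o(\Delta_l)$.

\begin{prop}\label{prop:dim}
Assume (A3) and put $D_c=200\kappa^3/729$.
\begin{enumerate}
\item If $D<D_c$, there is $c>0$ such that $\PP(T_l\geq e^{cd_l})\to1$.
\item If $D>D_c$, then $\Delta_lS_l/\log d_l$ is bounded in probability.
\end{enumerate}
\end{prop}

When $\sigma^2=2\kappa$, the threshold is $\Delta\sqrt d=10\kappa/27$.

\begin{rem}
If $\Delta|X|^2$ stays near a constant $m$, energy balance requires $2m^2(\kappa-m)=D$. This has a positive solution up to $D=216\kappa^3/729$. The true threshold is smaller because radial oscillations are amplified as soon as $m>5\kappa/9$.
\end{rem}

\section{Examples}\label{sec:examples}

We evaluate the formulae at the parameters of \cite{rcj}, where $\sigma^2=2\kappa$, $\sigma=3$ and the coarsest level is $l=5$. The figures are values of asymptotic expressions. They are neither simulations nor bounds at a finite level.

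\subsection{Double-Well Model}
Here (A1) and (A2) hold with one block and $Q_*=1$. If the position noise is negligible, \eqref{eq:regimes} gives $\cB_5\approx2.6\times10^3$, and each further level multiplies this by four. So the divergence in Proposition \ref{prop:div} should never be seen at these settings.

The experiment has $d=100$, for which the threshold of Proposition \ref{prop:dim} at level $5$ is $\sigma^2=27/16$, or $\sigma\approx1.3$. This agrees with the reported success at $\sigma=3$ and collapse at small $\sigma$. The values at which collapse occurred are not given in \cite{rcj}, and other causes may have contributed.

\subsection{Ginzburg--Landau Model}
The nearest-neighbour interaction is quadratic, so it belongs to $b_0$. At the parameters of \cite{rcj} we have $Q(x)=\frac14\sum_ix_i^4$. Thus (A2) holds with blocks of size one and $Q_*=1$. On any fixed lattice, and for any interaction strength, the exponent equals that of the double-well model. The optimal path constructed in the proof puts all the energy on one site.

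\section{Conclusion}\label{sec:conc}

For quartic targets, the Euler chains behind the estimator of \cite{rcj} are metastable. We have found their barrier and, for the double-well model, the dimension at which metastability ends.

Three questions remain. We have not proved part 3 of Proposition \ref{prop:life} without (A2); this would follow if one could exclude a deeper trap at energies of order $\Delta^{-2}$. The critical case $D=D_c$ is open. Finally, splitting schemes such as that of \cite{ububu} do not inject energy at first order, so their lifetimes need a different analysis.

\appendix

\section{Proof of Proposition \ref{prop:div}}\label{app:A}

Eliminating $V_k$ from \eqref{eq:chain} gives
$$
X_{k+2}=(2-\kappa\Delta)X_{k+1}-(1-\kappa\Delta)X_k+\Delta^2b(X_k)+\omega_k,
$$
where $\omega_k=\sigma\Delta^{3/2}\eta_k+\sigma_l\Delta^{1/2}(\xi_{k+1}-(1-\kappa\Delta)\xi_k)$. Since $x\cdot\nabla Q=4Q$, the norm $|b(x)|$ is comparable with $|x|^3$ for large $|x|$. Put $m_k=1+\max(|X_k|,|X_{k+1}|)$ and $w_k=1+|\omega_k|+|\omega_{k+1}|$. The recursion at $k$ and $k+1$ yields
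$$
C^{-1}m_k^3-Cw_k\leq m_{k+2}\leq Cm_k^3+Cw_k.
$$
Up to an additive $C(1+|\xi_k|)$, $m_k$ is comparable with $|(X_k,V_k)|$. The series $\sum_k3^{-k/2}\log w_k$ converges almost surely, so the upper limit is finite.

Choose $L_0$ so that $w_k\leq2^kL_0$ for all $k\geq1$ with probability at least $1/2$. Suppose that this holds and that $|X_2|\geq L$, with $L$ large. Induction gives $m_k\geq2^{k-2}L$ and $m_{k+2}\geq m_k^3/(2C)$ for all $k\geq1$, so the lower limit is positive. The first event does not involve $\eta_0$. Given all other variables, $X_2$ is Gaussian with covariance $\sigma^2\Delta^3I_d$. The probability that the lower limit is positive is therefore bounded below, uniformly in the initial state. This event is shift-invariant, so it has probability one by L\'evy's zero-one law.

Finally put $\Theta(U)=\liminf_n3^{-n/(2\Delta)}\log|U_n|$, which lies in $(0,\infty)$ almost surely. Because of the lag, $\Theta(U)$ has the law of $3^{1/(2\Delta)}\Theta(\tilde U)$. If $\tau_l$ were almost surely finite, we would also have $\Theta(U)=\Theta(\tilde U)$. This is impossible, since no probability measure on $(0,\infty)$ is invariant under a non-trivial dilation.\qed

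\section{Proof of Proposition \ref{prop:life}}\label{app:B}

\subsection{Rescaling}
Multiplying $(X,V)$ by $Q_*^{1/2}$ replaces $(Q,\sigma,\sigma_l)$ by $(Q/Q_*,Q_*^{1/2}\sigma,Q_*^{1/2}\sigma_l)$ and does not change $T_l$, $S_l$ or $\cB_l$. So we take $Q_*=1$.

Let $Z_k=(q_k,p_k)=(\delta X_k,\delta^2V_k)$, so that $H(Z_k)=\Delta^2H(X_k,V_k)$. Put
$$
\nu^2=\sigma_l^2+\sigma^2\delta^2,\quad a_l=\sigma_l^2/\nu^2,\quad\Sigma_l=\mathrm{diag}(a_lI_d,(1-a_l)I_d),\quad\Lambda=(\delta\nu)^{-2}.
$$
With $J(q,p)=(p,-\nabla Q(q))$ and $\Phi(z)=z+\delta J(z)-\kappa\delta^2(0,p)$, the chain is
\begin{equation}\label{eq:scaled}
Z_{k+1}=\Phi(Z_k)+(0,r(q_k))+\delta^2\nu\Sigma_l^{1/2}N_k,\qquad|r(q)|\leq C\delta^3(1+|q|).
\end{equation}
It suffices to argue along subsequences on which $a_l\to a\in[0,1]$. Write $\Sigma=\lim\Sigma_l$ and, for $e>0$,
$$
y(e)=2c_*\sqrt e,\qquad\psi(e)=\frac{2(\kappa-y(e))_+}{1-a+ay(e)},\qquad I=\int_0^{e_c}\psi(e)de.
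$$
Then $y(e_c)=\kappa$. A change of variable and dominated convergence give $\cB_l/\Lambda\to I\in(0,\infty)$.

\subsection{The Hamiltonian Flow}
Let $\phi_t$ be the flow of $J$ and $\cD=J\cdot\nabla$. Invariance and ergodicity refer to this flow. Let $x_*$ maximize $Q$ on the unit sphere. Then $\nabla Q(x_*)=x_*$, so the plane $\mathsf L=\R x_*\times\R x_*$ is invariant.

\begin{lem}\label{lem:opt}
Let $\mu$ be an invariant probability measure on $\{H=e\}$, $e>0$. Then $\mu(|p|^2)=\mu(4Q)=4e/3$ and $\mu(p^T\nabla^2Q\,p)=\mu(|\nabla Q|^2)$. Moreover
$$
y_\mu:=\mu(|\nabla Q|^2)/\mu(|p|^2)\leq y(e),
$$
with equality if $\mu$ is carried by $\mathsf L$.
\end{lem}

\begin{proof}
The identities follow by integrating $\cD(q\cdot p)=|p|^2-4Q$ and $\cD(p\cdot\nabla Q)=p^T\nabla^2Q\,p-|\nabla Q|^2$.

By the scaling $(q,p)\mapsto(\lambda q,\lambda^2p)$ we may take $e=1/4$. Put $s=(4Q(q))^{1/2}\in[0,1]$, so that $|p|^2=(1-s^2)/2$. Every convex quartic form satisfies $u^T\nabla^2Q(q)u\leq12(Q(q)Q(u))^{1/2}$ for all $q,u$ \cite[Theorems 3.1 and 3.4]{khadir}. As $Q(u)\leq|u|^4/4$, this gives $\nabla^2Q\preceq3sI_d$. We also have $\nabla^2Q\,q=3\nabla Q$ and $q^T\nabla^2Q\,q=3s^2$, so the Cauchy--Schwarz inequality gives $|\nabla Q|^2\leq s^3$. Hence, for any smooth non-decreasing $g:[0,1]\to[0,1]$,
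\begin{align}
|\nabla Q|^2+\cD[g(s)\,p\cdot\nabla Q]
&=(1-g)|\nabla Q|^2+g\,p^T\nabla^2Q\,p+\frac{2g'}{s}(p\cdot\nabla Q)^2\nonumber\\
&\leq(1-g)s^3+\tfrac12(3sg+2s^2g')(1-s^2),\label{eq:calib}
\end{align}
with equality on $\mathsf L$. The last expression equals $c_*s^2$ if
\begin{equation}\label{eq:ode}
s(1-s^2)g'+\tfrac12(3-5s^2)g=s(c_*-s).
\end{equation}
A solution is
$$
g(s)=s^{-3/2}(1-s^2)^{-1/2}\int_0^st^{3/2}(c_*-t)(1-t^2)^{-1/2}dt.
$$
It is smooth on $[0,1]$, because the integral vanishes at $s=1$ by \eqref{eq:cstar}.

We check that $g$ is increasing. From \eqref{eq:ode} and its derivative,
$$
g(0)=0,\quad g(1)=1-c_*,\quad g'(0)=\tfrac25c_*>0,\quad g'(1)=\tfrac13(4c_*-3)>0.
$$
At a zero of $g'$, the same two equations give
$$
(3-5s^2)\,s(1-s^2)\,g''=5c_*s^2-6s+3c_*.
$$
The right side is positive since $c_*^2>3/5$. The first zero of $g'$ would have $g''\leq0$, and so $s^2>3/5$. The last would have $g''\geq0$, and so $s^2<3/5$. Hence $g'$ has no zero and $g$ is admissible. Integrating \eqref{eq:calib} gives $\mu(|\nabla Q|^2)\leq c_*\mu(s^2)=y(1/4)\mu(|p|^2)$.
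\end{proof}

\begin{lem}\label{lem:corr}
Let $\sK$ be compact and invariant, and let $f$ be smooth with $\mu(f)>0$ for every ergodic $\mu$ on $\sK$. Then $f+\cD G\geq c$ on $\sK$ for some $c>0$ and some smooth, compactly supported $G$.
\end{lem}

\begin{proof}
For some $T$ the average $T^{-1}\int_0^Tf\circ\phi_t\,dt$ is positive on $\sK$. Otherwise a limit of empirical measures would be invariant with $\mu(f)\leq0$, contrary to the ergodic decomposition. This average equals $f+\cD G$ for
\begin{equation}\label{eq:corr}
G=\int_0^T(1-t/T)\,f\circ\phi_t\,dt.
\end{equation}
Cut $G$ off away from $\sK$.
\end{proof}

For a smooth first integral $\Psi$, that is $\cD\Psi=0$, define
$$
\cH\Psi=\tfrac12J^T\nabla^2\Psi J-\kappa\,p\cdot\nabla_p\Psi+\tfrac12\nabla\Psi^T\Sigma\nabla\Psi.
$$
If $F=\Psi+\delta G$, Taylor's formula gives, uniformly on compact sets,
\begin{equation}\label{eq:taylor}
F(\Phi(z))-F(z)=\delta^2\big[\cH\Psi+\cD G-\tfrac12\nabla\Psi^T\Sigma\nabla\Psi\big](z)+\mathcal O(\delta^3).
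\end{equation}
When $\Psi$ is a function of $H$, we use the same letter for that function. Lemma \ref{lem:opt} then gives, for $\mu$ ergodic on $\{H=e\}$,
\begin{equation}\label{eq:mean}
\mu(\cH\Psi)=\tfrac43e\,\Psi'(e)\big[y_\mu-\kappa+\tfrac12\Psi'(e)(1-a+ay_\mu)\big].
\end{equation}

\subsection{Escape Is Unlikely}

\begin{lem}\label{lem:lower}
For each $\theta>0$ and all large $l$, we have $\PP(T_l\leq n)\leq(n+1)e^{-\Lambda(I-\theta)}$ for every $n$.
\end{lem}

\begin{proof}
Fix $0<e_0<e_1<e_c$ and $\lambda\in(0,1)$. Let $\Psi$ be a smooth, non-decreasing, eventually constant function of $H$, with $\Psi(e_0)=0$ and $\Psi'=\lambda\psi$ on $[e_0,e_1]$. Since $y_\mu\leq y(e)$, \eqref{eq:mean} is negative on $\sK=\{e_0\leq H\leq e_1\}$. Lemma \ref{lem:corr} provides $G$ with $\cH\Psi+\cD G\leq-c$ on $\sK$.

Let $F=\Psi+\delta G$ and $\bar z=\Phi(z)+(0,r(q))$. The Hessian of $F$ is bounded, so if $Z_0=z$,
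$$
\Lambda F(Z_1)\leq\Lambda F(\bar z)+\nu^{-1}\nabla F(\bar z)^T\Sigma_l^{1/2}N_0+C\delta^2|N_0|^2.
$$
Gaussian integration and \eqref{eq:taylor} give, uniformly on $\{H\leq e_1\}$,
$$
\log\E_z\,e^{\Lambda(F(Z_1)-F(z))}\leq\Lambda\delta^2\big[(\cH\Psi+\cD G)(z)+o(1)\big].
$$
This is negative on $\sK$. On $\{H\leq e_0\}$ it is at most $C\Lambda\delta^2$, and there $F\leq C\delta$. Hence $\E_ze^{\Lambda F(Z_1)}\leq e^{\Lambda F(z)}+e^{C\delta\Lambda}$ on $\{H\leq e_1\}$.

For large $l$ we have $H(Z_0)\leq e_0$. Stopping when $H$ first exceeds $e_1$ gives $\PP(T_l\leq n)\leq(n+1)e^{-\Lambda(\Psi(e_1)-C\delta)}$. Finally $\Psi(e_1)\to I$ as $(e_0,e_1,\lambda)\to(0,e_c,1)$.
\end{proof}

\subsection{Paths That Achieve the Barrier}
A \emph{path} is a deterministic sequence $(z_k)_{k\leq n}$ with controls $u_k$ such that $n\leq C\delta^{-2}$, $|z_k|+|u_k|\leq C$ and
$$
z_{k+1}=\Phi(z_k)+\delta^2\Sigma_l^{1/2}u_k+(0,r_k),\qquad|r_k|\leq C\delta^3.
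$$
Its \emph{cost} is $\frac12\delta^2\sum_k|u_k|^2$.

\begin{lem}\label{lem:tube}
If $Z_0=z_0$, then $\PP(\max_{k\leq n}|Z_k-z_k|\leq\delta)\geq e^{-\Lambda(\mathrm{cost}+o(1))}$, uniformly over paths with a given constant $C$.
\end{lem}

\begin{proof}
Put $(\hat q_k,\hat p_k)=Z_k-z_k$ and $(\hat\xi_k,\hat\eta_k)=N_k-u_k/\nu$. We keep $(\hat q_k,\hat p_k)$ in the set
$$
\mathsf D=\begin{cases}\{|\hat q|\leq\sigma_l\delta^2,\ |\hat p|\leq\delta^3\}&\text{if }\sigma_l\geq\delta^2,\\
\{|\hat q|\leq2\delta^4,\ |\hat q+\delta\hat p|\leq\delta^4\}&\text{if }\sigma_l<\delta^2.\end{cases}
$$
On $\mathsf D$ we have $|\hat q|\leq C\delta^2$ and $|\hat p|\leq3\delta^3$. Therefore
$$
\hat q_{k+1}=\hat q_k+\delta\hat p_k+\sigma_l\delta^2\hat\xi_k,\qquad\hat p_{k+1}=\delta^3(\mathcal O(1)+\sigma\hat\eta_k),
$$
where the $\mathcal O(1)$ term is determined by the past.

Require $\hat\xi_k$ to lie in a unit ball, centred at $-(\hat q_k+\delta\hat p_k)/(\sigma_l\delta^2)$ in the first case and at $0$ in the second. Both centres have norm at most $2$. Given $\hat\xi_k$, the next state lies in $\mathsf D$ whenever $\hat\eta_k$ lies in a certain ball of radius $1/\sigma$ with bounded centre. Each step thus succeeds with conditional probability at least $c\exp\{-\frac12(|u_k|/\nu+C)^2\}$. Multiply these bounds and note that $n/\nu\leq C\nu\Lambda=o(\Lambda)$.
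\end{proof}

\begin{lem}\label{lem:feed}
Let $\Psi$ be a smooth first integral with $\mu(\cH\Psi)>0$ for every ergodic $\mu$ on a compact invariant set $\sK$. For large $l$ and any $z_0\in\sK$, the recursion $z_{k+1}=\Phi(z_k)+\delta^2\Sigma_l\nabla\Psi(z_k)$ first leaves $\sK$ at a step $n\leq C\delta^{-2}$. The resulting path satisfies
$$
0\leq\mathrm{cost}\leq\Psi(z_n)-\Psi(z_0)+C\delta.
$$
\end{lem}

\begin{proof}
Here $u_k=\Sigma_l^{1/2}\nabla\Psi(z_k)$. Apply Lemma \ref{lem:corr} to $\cH\Psi$ and put $F=\Psi+\delta G$. By \eqref{eq:taylor}, $F(z_{k+1})-F(z_k)\geq\frac12\delta^2(c+|u_k|^2)$ while $z_k\in\sK$. Sum over $k$.
\end{proof}

\begin{lem}\label{lem:up}
Fix $R>1$, $\theta>0$ and a bounded set $\mathsf C$. For large $l$ and any $(X_0,V_0)\in\mathsf C$, the chain $Z$ reaches $\{H\geq R\}$ within $C\Delta^{-1}$ steps with probability at least $e^{-\Lambda(I+\theta)}$.
\end{lem}

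\begin{proof}
We join three paths and apply Lemma \ref{lem:tube}.

\emph{To the origin.} Let $x(t)=\chi(t)(X_0+tV_0)$, where $\chi$ is smooth, equal to $1$ near $0$ and equal to $0$ near $1$. Take $q_k=\delta x(k\Delta)$ and $p_k=(q_{k+1}-q_k)/\delta$ for $k\leq\Delta^{-1}$. The second equation of a path holds with $u_k=0$ and $r_k=\mathcal O(\delta^4)$. This joins $Z_0$ to $0$ at no cost.

\emph{To a small positive energy.} Identify $\mathsf L$ with $\R^2$, so that $\nabla Q=q^3$. Let $f$ be the periodic solution of $f''=-f^3$ with $f(0)=0$ and $f'(0)=1$. For $\lambda\in(0,1)$ and $0\leq s\leq2/\delta$, put $\bar f(s)=f(\lambda\delta s^2/2)$ and $q(s)=\lambda\delta s\bar f(s)$. Then $q$ and its first four derivatives are $\mathcal O(\lambda)$, and
$$
q''+q^3=3\lambda\delta\bar f'.
$$
Take $q_k=q(k\delta)$ for $k\leq\delta^{-2}$. If $a<1$, take $p_k=(q_{k+1}-q_k)/\delta$. The first equation then needs no control and the second needs a control of size $\mathcal O(\lambda)$. If $a=1$, take instead
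$$
p_k=\big[q'-\delta(3\lambda\bar f+\kappa q+\tfrac12q'')\big](k\delta).
$$
Taylor's formula gives $p_{k+1}-p_k=-\delta q_k^3-\kappa\delta^2p_k+\mathcal O(\delta^3)$. Now the second equation needs no control and the first needs one of size $\mathcal O(\lambda)$. In both cases the path starts at $(0,\mathcal O(\delta^4))$, which is one free step from the origin. It has cost $\mathcal O(\lambda^2)$ and ends in $\mathsf L$ with energy $\lambda^4/2+\mathcal O(\delta)$.

\emph{Over the barrier.} Let $\sK=\mathsf L\cap\{\lambda^4/4\leq H\leq R+1\}$. Choose a smooth function $\Psi$ of $H$ with $\psi<\Psi'\leq\psi+\lambda$ on this range of energies. On $\mathsf L$ we have $y_\mu=y(e)$, so \eqref{eq:mean} is positive. The path of Lemma \ref{lem:feed} stays in $\mathsf L$. It leaves through $H>R+1$, because $\Psi(z_n)\geq\Psi(z_0)-C\delta$. Its cost is at most $I+\lambda(R+1)+C\delta$. Take $\lambda$ small.
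\end{proof}

\subsection{Low and High Energies}

\begin{lem}\label{lem:return}
There are $e_0>0$ and a bounded set $\mathsf C$ with the following property. For large $l$, if $H(Z_0)\leq e_0$, then $(X,V)$ visits $\mathsf C$ within $\Delta^{-3}$ steps with probability at least $1/2$.
\end{lem}

\begin{proof}
The function $\mathscr V(x,v)=1+Q(x)+\frac14|v|^2+\frac14|v+\kappa x|^2$ is comparable with $1+H(x,v)$. Its derivative along $(v,b-\kappa v)$ is $-\frac\kappa2|v|^2-2\kappa Q+(v+\frac\kappa2x)\cdot b_0$. Where $\Delta^2\mathscr V\leq1$, the second-order remainder in one step has mean at most $C\mathscr V^{1/2}(\Delta^2\mathscr V+\Delta)$. The mean increment of $\mathscr V$ is thus at most
$$
\Delta(-c\mathscr V+C\mathscr V^{3/4}+C\Delta\mathscr V^{3/2}).
$$
This is at most $-\Delta$ on $\{R_0\leq\mathscr V\leq e'\Delta^{-2}\}$, for suitable constants $R_0$ and $e'\in(0,1)$. Choose $e_0$ so that initially $\mathscr V\leq e'\Delta^{-2}/4$. By optional stopping, the chain leaves this set upwards with probability at most $1/4$, and its mean exit time is at most $\Delta^{-3}/4$. Take $\mathsf C=\{\mathscr V\leq R_0\}$.
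\end{proof}

\begin{lem}\label{lem:run}
For large $l$ and all $R>0$, if $H(Z_0)\geq R$ then $\PP(S_l=0)\geq1-C/R$. The same holds under (A3).
\end{lem}

\begin{proof}
Put $F=H+(\kappa+2)\delta\,q\cdot p$, so that $|F-H|\leq C\delta(1+H)$. Put $\mathcal W=1+|p|^2+|\nabla Q|^2$ and note that $|\nabla Q|\geq c|q|^3$. In one step from $(q,p)$ to $(q',p')$, use the convexity bound $Q(q')\geq Q(q)+\nabla Q(q)\cdot(q'-q)$. Expand $|p'|^2$ and $q'\cdot p'$, and drop the non-negative term in $|\eta_k|^2$. This gives
$$
F(q',p')-F(q,p)\geq\delta^2\big[\tfrac12|\nabla Q|^2+2|p|^2-4(\kappa+2)Q-C\delta\mathcal W+\mathcal N_k\big].
$$
Here $\mathcal N_k$ is a linear form in $N_k$ of norm at most $C\mathcal W^{1/2}$, plus $(\kappa+2)\sigma\sigma_l\delta^4\xi_k\cdot\eta_k$. So $\chi_k=\mathcal N_k^2/\mathcal W$ has mean at most $C$. Under (A3) all these constants are uniform, since $d\delta^4$ is bounded.

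Using $\mathcal N_k\geq-\mathcal W/8-2\chi_k$ and $|\nabla Q|^2\geq cQ^{3/2}$, the bracket is at least $2H-C(1+\chi_k)$. Hence $F(Z_{k+1})\geq(1+\Delta)F(Z_k)-C\Delta(1+\chi_k)$, and
$$
F(Z_k)\geq(1+\Delta)^k(F(Z_0)-\Xi),\qquad\Xi=C\Delta\sum_{j\geq0}(1+\Delta)^{-j-1}(1+\chi_j).
$$
If $R$ is large and $\Xi\leq R/4$, then $S_l=0$. Since $\E\,\Xi\leq C$, Markov's inequality completes the proof.
\end{proof}

\subsection{Completion of the Proof}
Lemma \ref{lem:lower} and $T_l\leq S_l$ give the lower bounds in parts 1 and 3 and the upper bound in part 2. Lemmas \ref{lem:up} and \ref{lem:run} give the lower bound in part 2.

\emph{Upper bound in part 1.} Fix $\theta>0$ and let $\Psi=-\theta H$. Then \eqref{eq:mean} is positive for $0\leq y_\mu\leq y(e_2)$, for some $e_2>e_c$. Take $e_0$ from Lemma \ref{lem:return} and apply Lemma \ref{lem:feed} on $\{e_0/2\leq H\leq e_2\}$. Along the resulting path, $H(z_n)\leq H(z_0)+\mathcal O(\delta)$. So every point of $\{H\leq e_c\}$ is joined to $\{H\leq e_0/2\}$ at cost at most $\theta e_c+o(1)$.

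Now combine Lemmas \ref{lem:tube}, \ref{lem:return} and \ref{lem:up}. From every point of $\{H\leq e_c\}$, the chain escapes within $2\Delta^{-3}$ steps with probability at least $e^{-\Lambda(I+C\theta)}$. Repeated trials, together with $\log(1/\Delta)=o(\Lambda)$, give $\PP(\log T_l\leq\Lambda(I+2C\theta))\to1$.

\emph{Upper bound in part 3.} Fix a large $R$. We claim that from every point of $\{H\leq R\}$, the chain reaches $\{H\geq R\}$ within $2\Delta^{-3}$ steps with probability at least $e^{-\Lambda(I+C_R\theta)}$. Given the claim, repeated trials and Lemma \ref{lem:run} show that
$$
\limsup_l\PP\big(\log S_l>\Lambda(I+2C_R\theta)\big)\leq C/R.
$$
Part 3 follows on taking $R$ large and then $\theta$ small.

Under (A2), the energy $H_j$ of each block is a first integral, and Lemma \ref{lem:opt} and \eqref{eq:mean} apply within each block.

Suppose first that $H_j\geq e_c$ for some $j$. In that block, Jensen's inequality gives $\mu(|q^{(j)}|^6)\geq(4e/3)^{3/2}$ on $\{H_j=e\}$. Thus $y_\mu\geq y(te)$, where $t=1/(3c_*^2)\in(0.49,0.5)$. Apply Lemma \ref{lem:feed} on $\{H_j\geq e_c/2,\ H\leq R+1\}$ to a function $\Psi$ of $H_j$ with $\psi(te)<\Psi'(e)\leq\psi(te)+\theta$. The path reaches $H>R+1$ at a cost of at most $C_R\theta$ plus
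$$
\frac1t\int_{te_c}^{e_c}\psi(e)de\leq\frac{(1-t)^2}{t}I<I.
$$
The first inequality holds because $\psi$ is convex and $\psi(e_c)=0$.

Suppose instead that $H_j<e_c$ for all $j$. On $\{\max_jH_j\leq e_2,\ H\geq e_0/2\}$ we have $y_\mu\leq y(e_2)$, so Lemma \ref{lem:feed} applies to $\Psi=-\theta H$. At cost at most $C_R\theta$, the path reaches either $\{H<e_0/2\}$ or a point where some $H_j>e_c$. In the first case continue with Lemmas \ref{lem:return} and \ref{lem:up}. In the second, append the path of the previous paragraph. Lemma \ref{lem:tube} now gives the claim.\qed

\section{Proof of Proposition \ref{prop:dim}}\label{app:C}

\subsection{The Averaged Equations}
We keep the scaling \eqref{eq:scaled} and follow the Gram vector $\sg=(A,B,P)=(|q|^2,q\cdot p,|p|^2)$. The conditional means of the next position and momentum are $\bar q=q+\delta p$ and $\bar p=(1-\kappa\delta^2)p-\delta(A-\delta^2)q$. Hence $\sg_{k+1}=\cT(\sg_k)+\varepsilon_k$, where $\varepsilon_k$ is conditionally centred and
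$$
\cT(\sg)=(|\bar q|^2+\delta^2D_l',\ \bar q\cdot\bar p,\ |\bar p|^2+\delta^2D_l).
$$
Here $D_l=\sigma^2\delta^4d\to D$ and $D_l'=\sigma_l^2\delta^2d\to0$. The map $\cT$ is polynomial in $(\sg,\delta,D_l,D_l')$.

For bounded $\sg_k$, each coordinate of $\varepsilon_k$ is a linear form in $N_k$ of norm $\mathcal O(\delta^3)$, plus a centred quadratic form of operator norm $\mathcal O(\delta^6)$. Since $d=\mathcal O(\delta^{-4})$, conditionally on the past,
\begin{equation}\label{eq:noise}
\E\,e^{\lambda\cdot\varepsilon_k}\leq e^{C\delta^6|\lambda|^2}\ \text{ for }|\lambda|\leq c\delta^{-6},\qquad\E|\varepsilon_k|^3\leq C\delta^9,\qquad\E(\varepsilon_k^B)^2\geq\sigma^2\delta^6|\bar q|^2.
\end{equation}

To first order in $\delta$, $\cT$ follows the vector field $(2B,P-A^2,-2AB)$. We again write $\cD$ for differentiation along it. Two first integrals are
$$
Y=\rho^2=\tfrac43H=\tfrac13(2P+A^2),\qquad M=m^3=AP-B^2.
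$$
One checks that
$$
\cD A=2B,\qquad\cD B=\tfrac32(\rho^2-A^2),\qquad\rho^3-M=B^2+\tfrac12(A-\rho)^2(A+2\rho).
$$
Every non-zero Gram vector lies in the open set $\{\rho>0,\ A>-\rho,\ M>-\rho^3\}$. There the flow rotates the vector $((A-\rho)(A/2+\rho)^{1/2},B)$ at a smooth non-zero angular speed. It is therefore periodic, with a smooth period. Its equilibria form the \emph{central curve} $\{A=\rho,B=0\}$.

Let $\langle f\rangle$ denote the average of $f$ over a period. Formula \eqref{eq:corr}, with $T$ the period, gives a smooth corrector $G$ with $f+\cD G=\langle f\rangle$.

Fix a large $R$ and let $\sK$ be the set of Gram vectors with $1/R\leq H\leq R$. On a neighbourhood of $\sK$, the first integral
$$
\cR=Y^3-M^2=\rho^6-m^6
$$
is comparable with $(A-\rho)^2+B^2$. For a smooth function $\Psi$ of $(Y,M)$, write $\Psi\circ\cT-\Psi=\delta^2(f_\Psi+o(1))$ and $\dot\Psi=\langle f_\Psi\rangle$. The operation $\Psi\mapsto\dot\Psi$ obeys the chain rule. If $G$ is the corrector of $f_\Psi$ and $\Psi_\delta=\Psi+\delta G$, then
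\begin{equation}\label{eq:avg}
\Psi_\delta\circ\cT-\Psi_\delta=\delta^2(\dot\Psi+o(1))\quad\text{on }\sK.
\end{equation}
We cut all such functions off outside a neighbourhood of $\sK$.

\begin{lem}\label{lem:avg}
Let $\alpha=\langle A\rangle$. On $\sK$ we have $\alpha>0$, $m\leq\alpha\leq\rho$, $\dot H\geq D/2-\kappa Y$ and
\begin{equation}\label{eq:Mdot}
\dot M\geq\alpha\,[D-2m^2(\kappa-m)],
\end{equation}
with equality in \eqref{eq:Mdot} on the central curve. Off that curve, $\dot\cR=\beta\cR$, where
\begin{equation}\label{eq:beta}
\beta=\tfrac{36}{5}\alpha-4\kappa+\big(2D-\tfrac{16}{5}m^3\big)W,\qquad0\leq W\leq\min\Big(\frac1{\rho^2},\frac{2}{3m^2}\Big).
\end{equation}
\end{lem}

\begin{proof}
Averaging $\cD B$ gives $\langle A^2\rangle=\langle P\rangle=Y$, so $0<\alpha\leq\rho$.

Along a non-constant orbit, $(\cD A)^2=-2(A^3-3YA+2M)$. Write the roots of this cubic as $s(1+k)$, $s(1-k)$ and $-2s$, with $s>0$ and $k\in(0,1]$. Then $M=s^3(1-k^2)$. Under the substitution $A=s(1+k\cos\vartheta)$, time has density proportional to $(3+k\cos\vartheta)^{-1/2}$ on $[0,\pi]$. Pair $\vartheta$ with $\pi-\vartheta$. The two weights $w_\pm=(3\pm k|\cos\vartheta|)^{-1/2}$ satisfy
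$$
\frac{w_--w_+}{w_-+w_+}\leq\frac{w_-^2-w_+^2}{w_-^2+w_+^2}\leq\frac k3.
$$
Hence $\langle\cos\vartheta\rangle\geq-k/3$, and $\alpha\geq s(1-k^2/3)\geq s(1-k^2)^{1/3}=m$.

Direct expansion gives
$$
f_H=\tfrac12(A^3+AP+2B^2)-\kappa P+\tfrac12D,\qquad f_M=2(A-\kappa)M+DA.
$$
Also $\cD(AB)=AP+2B^2-A^3=\frac92YA-\frac52A^3-2M$, and this has average zero. Therefore
$$
\dot H=\langle A^3\rangle-\kappa Y+\tfrac12D,\qquad\langle A^3\rangle=\tfrac95Y\alpha-\tfrac45M,\qquad\dot M=(2M+D)\alpha-2\kappa M.
$$
The bounds on $\dot H$ and $\dot M$ follow, the latter from $m\leq\alpha$. Substituting into $\dot\cR=4Y^2\dot H-2M\dot M$ gives
$$
\dot\cR=\big(\tfrac{36}5\alpha-4\kappa\big)\cR+\big(2D-\tfrac{16}5M\big)(Y^2-M\alpha).
$$
Put $W=(Y^2-M\alpha)/\cR$. Since $m\leq\alpha\leq\rho$, we have
$$
0\leq W\leq\frac{\rho^4-m^4}{\rho^6-m^6}=\frac{\rho^2+m^2}{\rho^4+\rho^2m^2+m^4},
$$
which implies the bound in \eqref{eq:beta}.
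\end{proof}

Let $h(m)$ be the value of $\beta$ in \eqref{eq:beta} at $\alpha=m$ and $W=2/(3m^2)$, namely
$$
h(m)=\tfrac{76}{15}m-4\kappa+\frac{4D}{3m^2}.
$$
Under $\pi$, the velocity is Gaussian and independent of the position, and $A$ has density proportional to $A^{d/2-1}\exp\{-d\kappa(A^2-2\Delta A)/(2D_l)\}$. By Laplace's method, $\sg_0$ converges in probability to the point $\sg^0=(m_0,0,m_0^2)$ of the central curve, where $m_0^2=D/(2\kappa)$.

\begin{lem}\label{lem:wall}
Let $\sK'\subset\sK$ be compact, and let $\Psi$ be a smooth function of $(Y,M)$. Suppose that $\Psi(\sg^0)<t$ and that $\dot\Psi<0$ on $\sK'\cap\{\Psi=t\}$. Then there is $c>0$ such that, with probability tending to one, $\Psi(\sg_k)<t$ for all $k\leq e^{cd}$ up to and including the exit time from $\sK'$.
\end{lem}

\begin{proof}
Before the exit time, \eqref{eq:avg} shows that the increment of $\Psi_\delta$ is
$$
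\delta^2(\dot\Psi(\sg_k)+o(1))+\nabla\Psi_\delta(\cT\sg_k)\cdot\varepsilon_k+\mathcal O(|\varepsilon_k|^2).
$$
Fix $\theta>0$. By \eqref{eq:noise} and Chernoff's bound, the event $|\varepsilon_k|>\theta\delta$ has probability at most $Ce^{-c_\theta d}$. The same bound holds for the event that the middle terms sum to more than $\theta$ over a given stretch of at most $\delta^{-2}$ steps. With probability tending to one, none of these events occurs in the first $e^{c_\theta d/2}$ steps.

There is $c_0>0$ such that $\dot\Psi\leq-c_0$ on $\sK'\cap\{t-3\theta\leq\Psi\leq t\}$ for all small $\theta$. Take $\theta$ small enough that $\theta+C\theta^2<c_0$. Then $\Psi$ increases by at most $2\theta$ during any stay in this strip. Single steps change $\Psi$ by $\mathcal O(\delta)$, so the strip is not crossed.
\end{proof}

\subsection{Below the Threshold}
The function $2m^2(\kappa-m)$ increases on $[0,2\kappa/3]$ and equals $D_c$ at $5\kappa/9$. So if $D<D_c$, it equals $D$ at some $m_*\in(m_0,5\kappa/9)$. On the central curve, $\dot M$ is positive for $m<m_*$ and negative just above $m_*$. Furthermore,
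$$
2D-\tfrac{16}5m_*^3=4m_*^2\big(\kappa-\tfrac95m_*\big)>0,\qquad h(m_*)=\tfrac{12}5\big(m_*-\tfrac59\kappa\big)<0.
$$
By Lemma \ref{lem:avg}, $\beta$ is bounded, and $\beta\leq-c$ near the central point with $m=m_*$.

Put $\Psi=\cR e^{-LM}$, so that $\dot\Psi=(\beta-L\dot M)\Psi$. For $L$ large, $\beta-L\dot M<0$ near the segment $m_0/2\leq m\leq m_*$ of the central curve. Choose $m'\in(m_*,5\kappa/9)$ close to $m_*$, and then $t>0$ small. Let
$$
\sK'=\{m_0/2\leq m\leq m',\ \Psi\leq t\},
$$
which lies in $\sK$ if $R$ was chosen large. On its three faces we have, respectively, $\dot M>0$, $\dot M<0$ and $\dot\Psi<0$. Apply Lemma \ref{lem:wall} to $-M$, $M$ and $\Psi$. With probability tending to one, the chain stays in $\sK'$ for $e^{cd}$ steps. On $\sK'$ we have $H<\frac34(5\kappa/9)^2<\kappa^2/4<e_c$. This proves part 1.

\subsection{Above the Threshold}
Let $D>D_c$, so that $m_1=(5D/8)^{1/3}>5\kappa/9$. For $m\leq m_1$, the last term of $\beta$ is non-negative. For $m\geq m_1$, we have $\beta\geq h(m)\geq h(m_1)$, since $h'\geq4/5$ there. In both cases,
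$$
\beta\geq\tfrac{36}{5}\big(\min(m,m_1)-\tfrac59\kappa\big).
$$
Together with \eqref{eq:Mdot}, this gives constants $5\kappa/9<m_2<m_3$ such that, on $\sK$,
\begin{equation}\label{eq:signs}
\beta\geq c\ \text{ on a neighbourhood of }\{m\geq m_2\},\qquad\dot M\geq c\ \text{ on }\{m\leq m_3\}.
\end{equation}
The chain starts near the central curve, where $\dot\cR$ vanishes. We must show that the noise drives it away, and for this \eqref{eq:avg} is not accurate enough.

\emph{Step 1: straightening the curve.} Use the coordinates $(\rho,w)$, where $w=(A-\rho,B)$. The map $\cT$ becomes
$$
\rho\mapsto\rho+\mathcal O(\delta^2),\qquad w\mapsto w+\delta j(\rho,w)+\mathcal O(\delta^2).
$$
Here $j(\rho,0)=0$, and $\partial_wj(\rho,0)$ has determinant $6\rho\neq0$. The remainders are smooth in the state and in $(\delta,D_l,D_l')$.

Put $\tilde w=w-\delta(\gamma_0+\delta\gamma_1+\delta^2\gamma_2)(\rho)$. The image of a point with $\tilde w=0$ has $\tilde w=\mathcal O(\delta^2)$, and $\gamma_n$ first enters it through the term $\delta^{n+2}\partial_wj(\rho,0)\gamma_n$. We can therefore choose smooth $\gamma_0,\gamma_1,\gamma_2$ in turn so that the image has $\tilde w=\mathcal O(\delta^5)$. Let $\tilde\sg$ be the point with coordinates $(\rho,\tilde w)$. In terms of $\tilde\sg$, the map is $\tilde\cT+\mathcal O(\delta^5)$, where $\tilde\cT=\cT+\mathcal O(\delta^2)$ is smooth and preserves the central curve.

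\emph{Step 2: a relative error estimate.} For all values of the parameters, both $\cR$ and $\cR\circ\tilde\cT$ vanish to second order on the curve. Hence
$$
\cR\circ\tilde\cT-\cR=\delta^2(\tilde f+o(1)\cR),
$$
where $\tilde f$ is smooth and also vanishes to second order there. The difference $\cR(\tilde\sg)-\cR(\sg)$ is $\delta$ times a smooth function. So $\tilde f-f_\cR$ is a derivative along the flow, and $\langle\tilde f\rangle=\dot\cR$. In particular $\beta=\dot\cR/\cR$ is bounded near $\sK$.

By \eqref{eq:corr}, the corrector $G$ of $\tilde f$ vanishes to second order on the curve. As above, $G\circ\tilde\cT-G=\delta\cD G+\mathcal O(\delta^2\cR)$. Thus $F_0=\cR+\delta G$ is comparable with $\cR$, and
\begin{equation}\label{eq:rel}
F_0\circ\tilde\cT=\big(1+\delta^2(\beta+o(1))\big)F_0.
\end{equation}

\emph{Step 3: the noise.} Put $F(\sg)=F_0(\tilde\sg)$, cut off as before. It is non-negative with bounded derivatives, so $|\nabla F|^2\leq CF$. For a constant $L\geq1$, let $\mathcal F=\log(F+L\delta^4)$. Its derivatives of order $n\leq3$ are $\mathcal O(\delta^{-2n})$. Hence the $\mathcal O(\delta^5)$ error of Step 1 and the third-order Taylor term in $\varepsilon_k$ each contribute $\mathcal O(\delta^3)$ to the mean increment of $\mathcal F$.

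On the central curve, the Hessian of $\cR$ dominates $c\,(dB)^2$. By \eqref{eq:noise}, with all functions evaluated at $\cT\sg_k$,
$$
\E[\varepsilon_k^T\nabla^2F\,\varepsilon_k]\geq\delta^6(c-CF),\qquad\E(\nabla F\cdot\varepsilon_k)^2\leq C\delta^6F.
$$
Combining this with \eqref{eq:rel}, the mean increment of $\mathcal F$ from $\sg\in\sK$ is at least
$$
\delta^2\left[\frac{(\beta(\tilde\sg)-C/L)F+c\delta^4}{F+L\delta^4}-o(1)\right].
$$
Fix $L$ large. By \eqref{eq:signs}, this is at least $c\delta^2$ where $m\geq m_2$, and at least $-C\delta^2$ elsewhere.

\emph{Step 4: conclusion.} Let $\Psi$ be a smooth non-decreasing function of $M$, constant for $m\geq m_3$, whose derivative is large for $m\leq m_2$. By \eqref{eq:noise}, \eqref{eq:avg} and \eqref{eq:signs}, the mean increment of $\mathcal F+\Psi_\delta$ is at least $c\delta^2$ throughout $\sK$. This function has oscillation $\mathcal O(\log d)$. The mean exit time from $\sK$ is therefore at most $C_R\Delta^{-1}\log d$.

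For large $R$ we have $\dot H>0$ on $\{H=2/R\}$. Lemma \ref{lem:wall}, applied to $-H$, shows that the exit is through $H>R$ with probability tending to one. Lemma \ref{lem:run} then gives, for every $u>0$,
$$
\limsup_l\PP(\Delta_lS_l>u\log d_l)\leq C_R/u+C/R.
$$
Letting $u\to\infty$ and then $R\to\infty$ proves part 2.\qed

\begin{thebibliography}{99}

\bibitem{ububu} {\sc Chada}, N. K., {\sc Leimkuhler}, B., {\sc Paulin}, D. \& {\sc Whalley}, P. A. (2023). Unbiased kinetic Langevin Monte Carlo with inexact gradients. arXiv:2311.05025.

\bibitem{dai} {\sc Dai}, L., {\sc Jiang}, Y. \& {\sc Wang}, X. (2025). An explicit splitting SAV scheme for the kinetic Langevin dynamics. arXiv:2509.04251.

\bibitem{durmus} {\sc Durmus}, A., {\sc Enfroy}, A., {\sc Moulines}, E. \& {\sc Stoltz}, G. (2021). Uniform minorization condition and convergence bounds for discretizations of kinetic Langevin dynamics. arXiv:2107.14542.

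\bibitem{khadir} {\sc El Khadir}, B. (2020). On sum of squares representation of convex forms and generalized Cauchy--Schwarz inequalities. \emph{SIAM J. Appl. Algebra Geom.}, {\bf 4}. arXiv:1909.07546.

\bibitem{fk} {\sc Feng}, J. \& {\sc Kurtz}, T. G. (2006). \emph{Large Deviations for Stochastic Processes}. AMS: Providence.

\bibitem{fw} {\sc Freidlin}, M. I. \& {\sc Wentzell}, A. D. (2012). \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer.

\bibitem{glynn} {\sc Glynn}, P. W. \& {\sc Rhee}, C. H. (2014). Exact estimation for Markov chain equilibrium expectations. \emph{J. Appl. Probab.}, {\bf 51A}, 377--389.

\bibitem{hlw} {\sc Hairer}, E., {\sc Lubich}, C. \& {\sc Wanner}, G. (2006). \emph{Geometric Numerical Integration}, 2nd ed. Springer.

\bibitem{hjk1} {\sc Hutzenthaler}, M., {\sc Jentzen}, A. \& {\sc Kloeden}, P. E. (2011). Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A}, {\bf 467}, 1563--1576.

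\bibitem{hjk2} {\sc Hutzenthaler}, M., {\sc Jentzen}, A. \& {\sc Kloeden}, P. E. (2013). Divergence of the multilevel Monte Carlo Euler method for nonlinear stochastic differential equations. \emph{Ann. Appl. Probab.}, {\bf 23}, 1913--1966.

\bibitem{jacob} {\sc Jacob}, P., {\sc O'Leary}, J. \& {\sc Atchad\'e}, Y. (2020). Unbiased Markov chain Monte Carlo methods with couplings. \emph{J. R. Statist. Soc. Ser. B}, {\bf 82}, 543--600.

\bibitem{jenkinson} {\sc Jenkinson}, O. (2019). Ergodic optimization in dynamical systems. \emph{Ergodic Theory Dynam. Systems}, {\bf 39}, 2593--2618.

\bibitem{jin} {\sc Jin}, D. (2026). A uniform-in-time weakly convergent explicit numerical method for the underdamped Langevin equation with polynomial potentials. arXiv:2606.15175.

\bibitem{msh} {\sc Mattingly}, J. C., {\sc Stuart}, A. M. \& {\sc Higham}, D. J. (2002). Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. \emph{Stoch. Proc. Appl.}, {\bf 101}, 185--232.

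\bibitem{mt1} {\sc Milstein}, G. N. \& {\sc Tretyakov}, M. V. (2005). Numerical integration of stochastic differential equations with nonglobally Lipschitz coefficients. \emph{SIAM J. Numer. Anal.}, {\bf 43}, 1139--1154.

\bibitem{mt2} {\sc Milstein}, G. N. \& {\sc Tretyakov}, M. V. (2007). Computing ergodic limits for Langevin equations. \emph{Physica D}, {\bf 229}, 81--95.

\bibitem{rt} {\sc Roberts}, G. O. \& {\sc Tweedie}, R. L. (1996). Exponential convergence of Langevin distributions and their discrete approximations. \emph{Bernoulli}, {\bf 2}, 341--363.

\bibitem{rcj} {\sc Ruzayqat}, H., {\sc Chada}, N. K. \& {\sc Jasra}, A. (2022). Unbiased estimation using underdamped Langevin dynamics. arXiv:2206.07202.

\bibitem{svm} {\sc Sanders}, J. A., {\sc Verhulst}, F. \& {\sc Murdock}, J. (2007). \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed. Springer.

\bibitem{talay} {\sc Talay}, D. (2002). Stochastic Hamiltonian systems: exponential convergence to the invariant measure, and discretization by the implicit Euler scheme. \emph{Markov Process. Related Fields}, {\bf 8}, 163--198.

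\end{thebibliography}
\end{document}
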